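# Catastrophe by Design on Networks: A Universal Mechanism for Two Technologies and a Counterexample for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A temporary tax that treats all technologies alike can free a homogeneous continuum of agents from a wasteful lock-in. We ask whether this remains possible in a finite population whose members influence one another through an unknown network and revise their choices asynchronously by the logit rule.

With two technologies it does. For any positive cost difference, a single schedule of finite duration makes every agent use the cheaper technology with high probability at each later time, provided the untaxed choice noise is small. The schedule depends on neither the network nor its size, although our bound on its duration is very large. Network effects may be directed and nonlinear. They need only be positive, neutral between the technologies, and bounded in size and total sensitivity. With three technologies and sufficiently small cost differences, the mechanism can fail completely. We construct directed networks on which, with overwhelming probability and for an exponentially long time, no flat-tax policy raises the share of the cheapest technology appreciably above one third, even if the planner observes everything.

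## 1 Introduction

Network effects can keep a population on an inferior technology long after a better one has appeared. Leonardos, Sakos, Courcoubetis and Piliouras [18] proposed a remedy that does not require the planner to pick a winner. A flat tax scales down all payoffs, which has the same effect as raising the agents' exploration rate, or *temperature*. Above a critical temperature the inefficient equilibrium disappears. When the tax is withdrawn, the population settles on the efficient technology.

Their analysis concerns a single differential equation for the market share. In the motivating applications, however, finitely many agents respond to different peers, and influence is rarely mutual. This changes the problem in two ways. First, noise no longer averages out: a random choice by one influential agent may be copied widely and then frozen as the temperature falls. Second, the game generally has no potential function, so there is no explicit stationary distribution for the analysis to follow. Does catastrophe design work in such populations, and does it matter that there are only two technologies?

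**Our model.** There are $n$ agents. Each revises at rate one and chooses by the logit (Boltzmann) rule, applied to her current payoffs. The planner controls only the common temperature. The efficient technology $S$ is cheaper than the wasteful technology $W$ by $\gamma>0$. The model includes every weighted directed network in which each agent assigns total weight at most one to the others. It also includes nonlinear network effects of bounded sensitivity (Definition 1).

**Our solution: slow cooling.** One temporary tax level is no longer enough (Proposition 1). Our main result is that heating followed by slow cooling always works.

**Theorem (Informal statement of Theorem 1).** *Suppose there are two technologies. Given $\gamma$, a tolerance $\varepsilon$, a bound on the sensitivity of the network effects and an untaxed temperature $T_\infty\in(0,1]$, there is one finite schedule with the following property. In every network game obeying that bound, from every initial state, every agent uses $W$ with probability at most*
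$$\frac1{1+e^{\gamma/T_\infty}}+\varepsilon$$
*at each time after the tax has ended. If $T_\infty=0$, the probability can be made arbitrarily small.*

The first term is the error rate of an agent with no neighbors, so it cannot be improved. After the intervention, network effects leave no agent appreciably more likely to use $W$ than she would be in isolation.

The proof uses sharp thresholds. A slight distortion of time can be offset by a slight change in cost. As a result, what an agent does at one moment of a slow schedule matters about as much as what she does at many nearby moments. For most costs the total influence of all these choices is bounded, so each has little influence. An influence inequality then shows that, even together, they hardly affect the outcome. The outcome is decided by choices made at low temperature, and those favor $S$.

**Robustness and limits of the findings.** The guarantee survives heterogeneous costs and adversarial payoff perturbations that preserve a cost advantage for $S$ (Remark 1). It does not survive the addition of a third technology, even one that nobody uses initially.

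**Theorem (Informal statement of Theorem 2).** *Suppose there are three technologies. For every small $\delta>0$ and all sufficiently small cost differences, there are arbitrarily large directed networks on which, starting from lock-in, no flat-tax policy raises the share of $S$ above $1/3+\delta$. This holds for exponentially long times, up to an exponentially small probability, and even for policies that observe the entire history.*

A share of $1/3$ is what the planner obtains by making everyone choose at random. The failure arises because, with three options, agents who merely conform can jointly compute the *least* popular option and promote it.

**Other related work.** Temperature as a policy instrument appears in [22,23], and is studied further for deterministic learning dynamics in [17]. For logit learning [4] at a constant temperature, the speed of adoption depends strongly on the graph [20]. The closest network-independent results are due to Kreindler and Young [14] and to Arieli, Babichenko, Peretz and Young [1]. The latter allow directed networks and several innovations. Such bounds can be small: [14] obtains fewer than 80 revisions per agent when the error rate is at least 5% and the payoff gain is at least 150%. But a constant temperature necessarily restricts the parameters, since below the critical level the time to leave lock-in on the complete graph is unbounded in $n$. Theorem 1 allows any positive gain and any adoption target below one.

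Analyses of simulated annealing, from [12] to the recent [10,13], use reversibility or an energy landscape, and their time bounds depend on the instance or its size. Our dynamics need not be reversible.

We borrow several tools. The influence inequality is from [5], and its combination with symmetry is from [9]. Sharp thresholds were applied to the space-time construction of a particle system in [3]. The last step in the proof of Theorem 1 is a form of the Moore–Shannon inequality [21]. The counterexample uses the dual discriminator [7], the interpolation argument of Baker and Pixley [2], and the structure of the relations studied in [6].

**Outline.** Sections 2 and 3 define the game and the dynamics. Section 4 states two results on loss of memory, which Section 5 turns into the mechanism. Section 6 treats three technologies. The longer proofs are in Appendices A–C.

## 2 Model: Network Game

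Each agent $i\in\{1,\dots,n\}$ uses one technology $x_i$. A *linear network* consists of weights $w_{ij}\ge0$ with $w_{ii}=0$ and $\sum_jw_{ij}\le1$. We do not require $w_{ij}=w_{ji}$. The payoff from technology $a$, whose cost is $\gamma_a$, is
$$u_i(a,x)=\sum_jw_{ij}\mathbf 1\{x_j=a\}-\gamma_a.\tag{1}$$

Until Section 6 there are two technologies, with $\gamma_S=0$ and $\gamma_W=\gamma\in(0,1)$. We write $x_i=1$ for $W$ and $x_i=0$ for $S$, so lock-in is the state $\mathbf 1$. For a function $f$ on $\{0,1\}^n$, let $\nabla_if(x)$ be its value with $x_i=1$ minus its value with $x_i=0$. We call $f$ *increasing* if $\nabla_if\ge0$ for all $i$.

**Definition 1.** Let $\Lambda\ge1$. In a *$\Lambda$-network game*,
$$u_i(W,x)-u_i(S,x)=h_i(x)-\gamma,$$
where each $h_i$ does not depend on $x_i$ and satisfies:

- *Positive network effects:* $h_i$ is increasing.
- *Neutrality:* $h_i(\mathbf 1-x)=-h_i(x)$.
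- *Bounded size and sensitivity:* $|h_i|\le1$ and $\sum_j\max_x\nabla_jh_i(x)\le2\Lambda$.

Every linear network is a $1$-network game, with $h_i(x)=\sum_jw_{ij}(2x_j-1)$. The superadditive effects of [18] give $h_i=z_i^{\alpha-1}-(1-z_i)^{\alpha-1}$, where $z_i$ is a weighted average of the other agents' actions. For $\alpha\ge2$ they are covered with $\Lambda=\alpha-1$. Nothing limits the influence that one agent *exerts*.

## 3 Behavioral Model

Each agent revises at the times of an independent Poisson process of rate one. At temperature $T=1/\beta$ she chooses $a$ with probability proportional to $e^{\beta u_i(a,x)}$. At $T=0$ she chooses uniformly among best responses. This is the Boltzmann rule of [18], with current payoffs in place of averaged ones. If the untaxed temperature is $T_\infty>0$, a flat tax at rate $1-T_\infty/T$ produces temperature $T$.

A *schedule* is a deterministic function $T(t)$. A *policy* may choose $T(t)\in[0,\infty]$ using the network and the history before $t$.

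Let $\sigma(z)=1/(1+e^{-z})$. It will be useful to replace $\gamma$ by a variable cost $g\in[0,1]$. A revising agent then chooses $W$ with probability $c_i$, and the process $X(t)$ has generator $\mathcal L$, where
$$c_i(x)=\sigma\big(\beta(h_i(x)-g)\big),\qquad \mathcal Lf=\sum_i(c_i-x_i)\nabla_if.$$

**Marks and monotonicity.** Attach an independent uniform variable $U\in[0,1]$ to each revision, and let the agent choose $W$ when $U<c_i$. We call the revision time together with $U$ a *mark*. For fixed marks, the trajectory is increasing in the initial state and decreasing in $g$. More generally, raising the rates of switches to $W$ and lowering the rates of switches to $S$ makes the process stochastically larger [19, Chapter III].

**Dependence on the cost.** Fix a schedule with bounded $\beta$, a time $t$ and a function $\varphi$. Put $\varphi_u(x)=\mathbb E[\varphi(X(t))\mid X(u)=x]$. Duhamel's formula gives
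$$\frac{d}{dg}\mathbb E\,\varphi(X(t))=-\int_0^t\beta(u)\sum_i\mathbb E\big[\big(c_i(1-c_i)\nabla_i\varphi_u\big)(X(u))\big]\,du.\tag{2}$$

In the continuum model, it suffices to raise the temperature once and then reset it to zero. This fails on networks.

**Proposition 1.** *For each $\gamma$ there is $\varepsilon_0>0$ with the following property. Consider any schedule that equals a constant $T$ until a time $t_1$ and zero afterwards. On some linear network, started at $\mathbf 1$, the expected share of $W$ is at least $\varepsilon_0$ at all times after $t_1$.*

*Proof.* Let $T_c>0$ be the critical temperature of [18]. If $T=0$, nobody on the complete graph with weights $1/(n-1)$ moves. If $0<T<T_c$, take the same graph and let $n\to\infty$. On $[0,t_1]$ the share of $W$ converges to the solution of $\dot y=\sigma((2y-1-\gamma)/T)-y$ [15]. This equation has a rest point above $(1+\gamma)/2$ [18, Theorem 1]. Hence, with probability tending to one, $W$ is everyone's strict best response at time $t_1$, and it remains so.

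If $T\ge T_c$, take two agents with $w_{12}=w_{21}=1$. The expected share satisfies $\dot y=q_+(1-y)-q_-y$, where $q_\pm=\sigma(-(1\pm\gamma)/T)\le1/2$. Thus $y(t_1)\ge q_+\ge\sigma(-2/T_c)$. After $t_1$ both rates vanish and $y$ is constant. ∎

## 4 Analysis: Loss of Memory

The mechanism must erase the initial lock-in. It must also prevent the noise used for that purpose from creating a new one. We treat these tasks in turn. Throughout, we fix a $\Lambda$-network game and put $\beta_0=1/(3\Lambda)$.

### 4.1 Forgetting the initial state

At high temperature, each agent soon forgets the initial state with high probability. That is not enough for a permanent guarantee, because a large network might later amplify a rare surviving trace. We need an exact comparison.

**Proposition 2.** *Let $P^g_t$ be the transition semigroup at $\beta=\beta_0$ and cost $g$. If $0\le g<g+\eta\le1$ and $t\ge27\Lambda/\eta$, then every increasing $\varphi$ satisfies*
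$$P_t^{g+\eta}\varphi(\mathbf 1)\le P_t^{g}\varphi(\mathbf 0).$$

Thus, after a time independent of $n$, a small extra cost outweighs the whole difference between the worst and the best initial state.

### 4.2 Forgetting the noise

**Notation 1.** For $B\ge1$ and an integer $R\ge\max\{B,16\}$, let
$$\tau=2R^3,\qquad p=\sigma(-2B),\qquad K=\frac{360\Lambda}{p^2},\qquad \eta=\frac{9\Lambda}{pR}.$$
For $\beta_\infty\in[B,\infty]$, consider the schedule
$$\beta(t)=\begin{cases}\beta_0,&0\le t\le\tau,\\ \beta_0+(B-\beta_0)(t-\tau)/\tau,&\tau\le t\le2\tau,\\ B,&2\tau\le t\le3\tau,\\ \beta_\infty,&t>3\tau.\end{cases}\tag{3}$$

Fix an agent $v$ and a time $t^*\ge3\tau$. Let $F_g=X_v(t^*)$ for the process with cost $g$ started at $\mathbf 1$. Let $\mathcal G_s$ be the $\sigma$-field generated by the marks after time $s$.

**Proposition 3.** *Suppose $\eta\le\gamma/2$ and $\beta_\infty<\infty$. There is a time $s\in[2\tau,3\tau]$ such that*
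$$\int_\eta^{\gamma-\eta}\mathbb E\big[\operatorname{Var}(F_g\mid\mathcal G_s)\big]\,dg\le\frac{C_0K}{\log R},$$
*where $C_0$ is an absolute constant.*

For most costs, then, the action of $v$ is almost determined by marks drawn at low temperature. Monotonicity in $g$ will let us pass from most costs to the actual cost $\gamma$. Both propositions are proved in Appendix A.

## 5 Catastrophe Design on Networks

The schedule (3) has four phases.

***Phase 1: Heating.*** The temperature is held at $3\Lambda$. This removes the advantage that history has given to $W$.

***Phase 2: Slow cooling.*** Different parts of the network may pass through tipping points at different temperatures. The planner does not need to locate them.

***Phase 3: Holding.*** The temperature stays at $1/B$ until the noise of the earlier phases has lost its influence.

***Phase 4: Release.*** The temperature takes its untaxed value $T_\infty=1/\beta_\infty$, and the planner never intervenes again.

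**Theorem 1 (Universal catastrophe mechanism).** *There is an absolute constant $C$ such that the following holds. Let $\gamma,\varepsilon\in(0,1)$, let $\Lambda,B\ge1$, and let $\beta_\infty\in[B,\infty]$. Use the schedule (3) with*
$$R=\Big\lceil\exp\Big(\frac{C\Lambda e^{5B}}{\gamma\varepsilon}\Big)\Big\rceil.$$
*Then, in every $\Lambda$-network game with cost $\gamma$, for every population size, initial state and agent $v$,*
$$\mathbb P(v\text{ uses }W\text{ at time }t)\le\frac1{1+e^{B\gamma}}+\varepsilon\qquad\text{for every }t\ge3\tau.$$

The proof is in Appendix B. If $T_\infty\in(0,1]$, take $B=\beta_\infty=1/T_\infty$. If $T_\infty=0$, as in [18], take $B=\max\{1,\gamma^{-1}\log(1/\varepsilon)\}$, which makes the bound at most $2\varepsilon$.

**Remark 1 (Perturbations).** Suppose the actual payoff difference between $W$ and $S$ is only known to be *at most* $h_i(x)-\gamma$. It may otherwise depend on the agent, the time and the history. With the same marks, the actual process stays below the unperturbed one, so Theorem 1 still holds. In particular, the planner needs only a lower bound on the cost advantage of $S$.

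**Properties and practical implementation.** The planner observes neither the network nor the state. The bound holds for each agent separately, so it also bounds the expected share of $W$ under any weighting of the agents. It concerns each later time separately, and does not exclude occasional excursions. The duration $3\tau$ is independent of $n$, but our estimate is far too large to serve as a numerical recommendation.

## 6 Limits of Catastrophe Design: Three Technologies

Now let the technologies be $S$, $M$ and $W$, with linear payoffs (1).

**Theorem 2 (Failure with three technologies).** *For every $\delta\in(0,1/10]$ there are $\bar\gamma,c>0$ and linear networks of arbitrarily large size $n$ with the following property. Let $\gamma_S=0$ and $\gamma_M,\gamma_W\in(0,\bar\gamma]$, and let everyone initially use $W$. Under every policy,*
$$\mathbb P\Big(\text{the share of }S\text{ exceeds }\tfrac13+\delta\text{ at some time }t\le e^{cn}\Big)\le e^{-cn}.$$

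In these games, universal adoption of $S$ gives every agent her highest possible payoff. If $M$ is removed, Theorem 1 applies to the same networks.

The construction starts from an agent who gives weights $0.4$, $0.3$ and $0.3$ to three others. When costs are small, her best response is
$$d(a,b,c)=\begin{cases}\text{the majority value},&\text{if two arguments agree},\\ a,&\text{otherwise}.\end{cases}$$
For odd $k\ge3$, define $\Phi:\{S,M,W\}^k\to\{S,M,W\}$ as follows. If some technology has an absolute majority, $\Phi$ returns it. Otherwise all three occur, and $\Phi$ returns the least frequent, breaking ties by earliest occurrence.

**Lemma 1.** *The function $\Phi$ is computed by a finite formula all of whose gates are $d$.*

If the frequency of $S$ lies strictly between $1/3$ and $1/2$, then $\Phi\ne S$. We use this to build a feedback that acts against $S$ whenever it starts to gain ground. The network has three kinds of agents.

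- *Core.* There are $N$ agents, arranged in pairs. Each gives weight $1/2$ to her partner, and a small weight $\kappa/N$ to each of the $N$ output gates below.
- *Gates.* Fix a $k$-regular expander on the core. For each vertex, take a copy of the formula whose inputs are its $k$ neighbors. Each gate is an agent who gives weights $0.4,0.3,0.3$ to its arguments, adding the weights of arguments that coincide.
- *Followers.* Each core agent has the same large constant number of followers. A follower gives weight $1/2$ to that core agent and $\kappa/N$ to each output gate.

At low temperature, the gates work and the pairs change slowly, so the feedback holds $S$ back. The planner can disrupt the gates by heating, but this also pushes the core towards equal shares. Appendix C shows that no alternation between these regimes escapes both effects.

## 7 Conclusions

Under asynchronous logit revision, catastrophe design for two technologies requires no homogeneity, reciprocity or potential function. Positive, neutral and bounded network effects suffice. The number of technologies, however, is essential: with three, a directed network can defeat every flat-tax policy for an exponentially long time when cost differences are small.

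Three questions remain. What is the shortest universal schedule for two technologies? Does a counterexample with three technologies exist on undirected networks? Does Theorem 1 extend to agents who average their past payoffs?

## A Omitted Proofs: Section 4

### A.1 Forgetting the initial state

We first prove a pointwise gradient estimate that does not depend on how many agents listen to any one agent.

**Lemma 2.** *At $\beta=\beta_0$, for every $g\in[0,1]$, $t\ge0$ and increasing $\varphi$,*
$$\sum_i\nabla_iP_t^g\varphi\le2P_t^g\Big(\sum_i\nabla_i\varphi\Big).$$

*Proof.* Write $P_t=P_t^g$. Since $|\beta_0(h_i-g)|\le2/3$, we have $c_i\in[1/3,2/3]$. Put $\lambda_{ji}=\max_x\nabla_ic_j(x)$. Since $\sigma'\le1/4$, the row sums of the nonnegative matrix $\lambda$ are at most $\beta_0\Lambda/2=1/6$. The matrix $\Gamma=\sum_{r\ge0}(3\lambda)^r$ therefore has row sums at most $2$, and satisfies $\Gamma=I+3\Gamma\lambda$.

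Let $x^i$ be $x$ with coordinate $i$ flipped, and let $\mathcal L_{-i}$ be the generator without agent $i$'s revisions. The discrete product rule gives
$$\nabla_i\mathcal Lf(x)=\mathcal L_{-i}\nabla_if(x)-\nabla_if(x)+\sum_{j\ne i}\nabla_ic_j(x)\,\nabla_jf(x^i).$$
Hence the nonnegative functions $\xi_i=\nabla_iP_t\varphi$ satisfy
$$\partial_t\xi_i(x)\le\mathcal L_{-i}\xi_i(x)-\xi_i(x)+\sum_j\lambda_{ji}\xi_j(x^i).\tag{4}$$

Define $\psi_i=\sum_k\Gamma_{ki}P_t\nabla_k\varphi\ge0$. The identity for $\Gamma$ gives $\psi_i\ge3\sum_j\lambda_{ji}\psi_j$. Agent $i$ switches at a rate in $[1/3,1]$, so
$$\partial_t\psi_i(x)=\mathcal L\psi_i(x)\ge\mathcal L_{-i}\psi_i(x)-\psi_i(x)+\tfrac13\psi_i(x^i).$$
Thus $\psi$ satisfies the reverse of (4). The linear system in (4), indexed by pairs $(i,x)$, has nonnegative off-diagonal coefficients, and $\psi\ge\xi$ at $t=0$. It follows that $\psi\ge\xi$ for all $t$. Summing over $i$ completes the proof. ∎

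*Proof of Proposition 2.* For $q\in[0,1]$, let each agent independently start at $W$ with probability $q$, and use cost $g+q\eta$. Let $H(q)=\mathbb E\,\varphi(X(t))$. We must show that $H(1)\le H(0)$.

Put $I(u)=\sum_i\mathbb E\,\nabla_i\varphi_u(X(u))$. Lemma 2, applied to $\varphi_u$, gives $I(u)\ge I(0)/2$. The change in the initial law contributes exactly $I(0)$ to $H'(q)$. By (2) and $c_i(1-c_i)\ge2/9$,
$$H'(q)\le I(0)-\frac{2\eta\beta_0}9\int_0^tI(u)\,du\le I(0)\Big(1-\frac{\eta t}{27\Lambda}\Big)\le0.\qquad∎$$

### A.2 Forgetting the noise

We use two known inequalities.

**Influence inequality [5,9,11].** Let $F$ be a measurable $\{0,1\}$-valued function of finitely many independent variables with values in standard Borel spaces. The *influence* $\mathrm{Inf}_j$ is the probability that $F$ is not almost surely constant, given all variables except the $j$th. For an absolute constant $c_*>0$ and nonconstant $F$,
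$$\sum_j\mathrm{Inf}_j\ge c_*\operatorname{Var}(F)\log\frac1{2\max_j\mathrm{Inf}_j}.\tag{5}$$

**Poisson Poincaré inequality [16, Chapter 18].** If $\omega$ is a Poisson process with intensity measure $\nu$ and $F$ is bounded, then
$$\operatorname{Var}F(\omega)\le\int\mathbb E\big(F(\omega+\delta_z)-F(\omega)\big)^2\,\nu(dz).\tag{6}$$

During $[0,3\tau]$ we have $c_i\in[p,1-p]$. For an integer $m\in[1,3\tau-1]$, the *cell* $(i,m)$ consists of agent $i$'s marks in $[m,m+1]$. Let $F_g^+(i,m)$ be the outcome when $i$ is set to $W$ at time $m$ and the marks in this cell are ignored. Define $F_g^-(i,m)$ in the same way with $S$. Whatever the cell contains,
$$F_g^-(i,m)\le F_g\le F_g^+(i,m).$$

**Lemma 3.** *We have $\displaystyle\int_0^\gamma\sum_{i,m}\mathbb P\big(F_g^+(i,m)\ne F_g^-(i,m)\big)\,dg\le K$.*

*Proof.* Fix $g,i,m$. Condition on all marks except those of $i$ in $[m-1,m+1]$, and let $\pi$ be the conditional mean of $F_g$.

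Replace these remaining marks by a single mark. Its time is that of the first original mark in $[m-1,m]$, or a uniform time in that interval if there is none. Its variable $U$ is uniform on $[0,p]$. The modified process agrees with the original one until this mark, and then keeps $i$ at $W$ until $m+1$. Its outcome is therefore at least $F_g^+(i,m)$.

The new mark has density at most $2/p$. The original Poisson law has density $e^{-2}$ on one-mark configurations. The ratio is at most $15/p$, so the conditional probability of $F_g^+(i,m)=1$ is at most $15\pi/p$. Taking $U$ uniform on $[1-p,1]$ instead bounds the conditional probability of $F_g^-(i,m)=0$ by $15(1-\pi)/p$. Hence
$$\mathbb P\big(F_g^+(i,m)\ne F_g^-(i,m)\big)\le\frac{30}p\,\mathbb E[\pi(1-\pi)]\le\frac{30}p\int_{m-1}^{m+1}I_i(u,g)\,du.$$
Here $I_i(u,g)=\mathbb E\,\nabla_i\varphi_u(X(u))$, with $\varphi_u(x)=\mathbb E[F_g\mid X(u)=x]$. The last step is (6): an added mark can only flip agent $i$, and by monotonicity a flip at time $u$ changes the outcome with probability $I_i(u,g)$.

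Since $\mathbb EF_g\in[0,1]$ and $\beta c_i(1-c_i)\ge\beta_0p/2$ on $[0,3\tau]$, formula (2) gives
$$\int_0^\gamma\int_0^{3\tau}\sum_iI_i(u,g)\,du\,dg\le\frac{6\Lambda}p.$$
Almost every time lies in at most two of the intervals $[m-1,m+1]$, and the lemma follows. ∎

*Proof of Proposition 3.* Put $\ell=R^2$ and divide $[2\tau,3\tau]$ into $R$ blocks of length $2\ell$. Choose a block $[s-2\ell,s]$ whose cells contribute at most $K/R$ to the integral in Lemma 3.

Condition on $\mathcal G_s$. Then $F_g=f_g(X(s))$, where $f_g(x)$ is Boolean, increasing in $x$ and decreasing in $g$. Define
$$\theta(g)=\mathbb E[F_g\mid\mathcal G_s],\qquad \theta^\pm_{i,m}(g)=\mathbb E[F^\pm_g(i,m)\mid\mathcal G_s],$$
$$J_{i,m}=\theta^+_{i,m}-\theta^-_{i,m},\qquad J=\sum_i\sum_{\ell\le m<s}J_{i,m},\qquad \Delta(g)=\theta(g-\eta)-\theta(g+\eta).$$
We will apply (5) to the following variables: the cells with $\ell\le m<s$, and one further variable containing all marks in $[0,\ell]$. Cell $(i,m)$ has influence at most $J_{i,m}(g)$, so the total influence is at most $1+J(g)$. Let $\mu(g)$ be the largest influence. We bound it for $g\in[\eta,\gamma-\eta]$.

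*Step 1: the initial variable.* Its influence is at most the difference between the conditional means of the outcome when the process restarts at time $\ell$ from $\mathbf 1$ and from $\mathbf 0$. Since $27\Lambda/\eta=3pR\le\tau-\ell$, Proposition 2 applies on $[\ell,\tau]$. It bounds the first mean above by $\theta(g-\eta)$ and the second below by $\theta(g+\eta)$. The influence is thus at most $\Delta(g)$.

*Step 2: moving a cell in time.* Let $\ell\le m<s-2\ell$ and $r\in\{1,\dots,R\}$. We claim that
$$\theta^\pm_{i,m+r}(g+\eta)\le\theta^\pm_{i,m}(g)\le\theta^\pm_{i,m+r}(g-\eta).\tag{7}$$
Let $\chi$ be the piecewise linear map of $[0,s]$ that sends $0,m,m+1,s$ to $0,m+r,m+r+1,s$. Its slopes lie in $[1-1/R,1+1/R]$, and
$$|\beta(\chi(t))-\beta(t)|\le BR/\tau=B/(2R^2).$$
Take the process with cost $g'=g\pm\eta$ that is forced in cell $(i,m+r)$, and observe it at time $\chi(t)$. The resulting process is forced in cell $(i,m)$. Its unforced switching rates to $W$ and to $S$ are
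$$\chi'(t)\,\sigma\big(\beta(\chi(t))(h_j-g')\big)\quad\text{and}\quad\chi'(t)\,\sigma\big(-\beta(\chi(t))(h_j-g')\big).$$
On $[-2B,2B]$ we have $p\le(\log\sigma)'\le1$. Replacing $\chi'(t)$ by $1$ and $\beta(\chi(t))$ by $\beta(t)$ changes the logarithm of each rate by at most $2/R+B/R^2\le3/R$. A cost change of $\eta$ changes it by at least $\beta_0p\eta=3/R$.

Consequently, at cost $g-\eta$ the time-changed process switches to $W$ at least as fast, and to $S$ at most as fast, as the process with cost $g$ forced in cell $(i,m)$. At cost $g+\eta$ the inequalities are reversed. Since $\chi(s)=s$, monotonicity proves (7).

Now $\theta^+_{i,m+r}\le\theta+J_{i,m+r}$ and $\theta^-_{i,m+r}\ge\theta-J_{i,m+r}$. Using (7) and averaging over $r$, we obtain
$$J_{i,m}(g)\le\Delta(g)+\frac{J(g-\eta)+J(g+\eta)}R.$$

*Step 3: conclusion.* The remaining cells lie in the chosen block. Therefore
$$\mu(g)\le\Delta(g)+\frac{J(g-\eta)+J(g+\eta)}R+\sum_i\sum_{s-2\ell\le m<s}J_{i,m}(g).$$
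Since $\theta\in[0,1]$, we have $\int_\eta^{\gamma-\eta}\Delta(g)\,dg\le2\eta\le K/R$. Lemma 3 and the choice of the block now give $\int_\eta^{\gamma-\eta}\mathbb E\,\mu(g)\,dg\le4K/R$.

If $\mu(g)\le R^{-1/2}$, apply (5), noting that $\log(\sqrt R/2)\ge\frac14\log R$. Otherwise the conditional variance is at most $\sqrt R\,\mu(g)$. In both cases,
$$\operatorname{Var}(F_g\mid\mathcal G_s)\le\frac{4(1+J(g))}{c_*\log R}+\sqrt R\,\mu(g).$$
Taking expectations and integrating gives at most $4(1+K)/(c_*\log R)+4K/\sqrt R$, as required. ∎

## B Omitted Proofs: Section 5

*Proof of Theorem 1.* By monotonicity, it suffices to start from $\mathbf 1$. We may assume $\beta_\infty<\infty$: for a fixed game and time, the law converges to the best-response law as $\beta_\infty\to\infty$, and the bound does not depend on $\beta_\infty$. For $C$ large, $R\ge\max\{B,16\}$ and $\eta\le\gamma/2$.

Fix $v$ and $t^*\ge3\tau$, and take $s$ from Proposition 3. Let $\mathcal C$ record who revises in $(s,t^*]$ and when, but not the variables $U$. Put
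$$\vartheta(g)=\mathbb E[F_g\mid\mathcal C],\qquad V(g)=\mathbb E\big[\operatorname{Var}(F_g\mid\mathcal G_s)\mid\mathcal C\big].$$
The function $\vartheta$ is smooth and decreasing.

First, $\vartheta(g)\le1/2$ for $g\ge\eta$. Indeed, by Proposition 2 and monotonicity, the law at time $\tau$ is stochastically below that of the process with cost zero and a uniformly random initial state. By neutrality, the latter process is invariant in law under exchanging the technologies, also conditionally on $\mathcal C$.

Next, number the finitely many revisions in $(s,t^*]$. Let $c^{(j)}$ be the probability of choosing $W$ at revision $j$, given the past. Let $A_j$ be the event that changing the action chosen there changes $F_g$. Define
$$Q(g)=\sum_j\mathbb E\big[c^{(j)}(1-c^{(j)})\mathbf 1_{A_j}\mid\mathcal C\big].$$
Apply the Efron–Stein inequality conditionally on $\mathcal C$. Treat all marks before $s$ as one variable, and each later $U$ as a separate variable. This gives
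$$\vartheta(1-\vartheta)\le V+Q.$$

Now differentiate in $g$ the law at time $s$ and the transition matrix of each later revision. The law at time $s$ makes a nonpositive contribution to $\vartheta'$. Revision $j$ contributes $-\beta$ times the $j$th term of $Q$, and $\beta\ge B$ at that revision. Thus $\vartheta'\le-BQ$, and so
$$\vartheta'\le-B\vartheta(1-\vartheta)+BV.$$

For $g\ge\eta$, the odds $o=\vartheta/(1-\vartheta)$ therefore satisfy $o'\le-Bo+4BV$, with $o(\eta)\le1$. Hence
$$o(\gamma)\le o(\gamma-\eta)\le e^{-B(\gamma-2\eta)}+4B\int_\eta^{\gamma-\eta}V(g)\,dg.$$
The map $o\mapsto o/(1+o)$ is increasing and $1$-Lipschitz, and $\sigma$ is $\frac14$-Lipschitz. Taking expectations and using Proposition 3,
$$\mathbb EF_\gamma\le\frac1{1+e^{B\gamma}}+\frac{B\eta}2+\frac{4C_0BK}{\log R}.$$
Finally, $\eta\le K/R$ and $BK\le1440\Lambda e^{5B}$. The last two terms sum to at most $\varepsilon$ when $C$ is large enough. ∎

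## C Omitted Proofs: Section 6

### C.1 Computing with conformists

*Proof of Lemma 1.* We show by induction that on every set of inputs, some formula agrees with $\Phi$.

Consider first two inputs $x,x'$, possibly equal. Let $\mathcal R$ be the set of pairs $(f(x),f(x'))$ as $f$ ranges over all formulas. View $\mathcal R$ as a bipartite graph, with the values occurring in $x$ on the left and those occurring in $x'$ on the right. It contains each $(x_j,x'_j)$ and is closed under applying $d$ coordinatewise.

A vertex with two neighbors is adjacent to the whole opposite side. To see this, suppose $(a,b'),(a,b'')\in\mathcal R$ with $b'\ne b''$, and let $b$ be a third right vertex. Choose $(a',b)\in\mathcal R$. Applying $d$ to $(a',b),(a,b'),(a,b'')$ gives $(a,b)$. The other side is symmetric.

Suppose that $(a,b)=(\Phi(x),\Phi(x'))$ is not in $\mathcal R$. Then $a$ has a unique neighbor $b'\ne b$, and $b$ has a unique neighbor $a'\ne a$. Only $a'$ on the left and $b'$ on the right can have two neighbors.

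If neither does, $\mathcal R$ is a bijection and $x'$ is a relabeling of $x$. Since $\Phi$ commutes with relabeling, $(a,b)\in\mathcal R$, a contradiction. Otherwise we may assume by symmetry that $a'$ is adjacent to every right vertex. Whenever $x_j\ne a'$, the value $x_j'$ then has two neighbors, so $x_j'=b'$. As $k$ is odd, either $a'$ has a majority in $x$ or $b'$ has a majority in $x'$. This contradicts the definition of $\Phi$.

Now take a set of at least three inputs, and choose three distinct members. By induction there are three formulas, each correct on the set except possibly at its own chosen member. At every input at least two are correct, so applying $d$ to them gives a formula correct on the whole set. ∎

### C.2 A fluctuation bound

For a function $Z$ of the state, write $\dot Z$ for its drift, that is, the generator at the current temperature applied to $Z$. Let $Nr_Z$ be the total rate of revisions that change $Z$.

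**Lemma 4.** *Let $b\ge1$ and $\zeta\in(0,1)$. Suppose $n\le bN$ and each revision changes $Z$ by at most $b/N$. There is $c=c(b,\zeta)>0$ such that, for large $N$ and every policy, with probability at least $1-e^{-cN}$,*
$$Z(t)-Z(s)\le\zeta+\int_s^t(\dot Z+\zeta r_Z)\qquad\text{for all }0\le s\le t\le e^{cN}.\tag{8}$$

*Proof.* Put $\tilde Z(t)=Z(t)-\int_0^t(\dot Z+\zeta r_Z)$ and $\lambda=\zeta/b^2$. Since $e^w\le1+w+w^2$ for $|w|\le1$, the process $e^{\lambda N\tilde Z}$ is a supermartingale. After any stopping time, $\tilde Z$ ever rises by $\zeta/2$ with probability at most $e^{-\lambda N\zeta/2}$.

Apply this at every revision time and every multiple of $1/N$ up to $e^{cN}$. The expected number of these times is at most $(n+N+1)e^{cN}$. Between them, $\tilde Z$ varies by $O(1/N)$, because $r_Z\le b$ and $|\dot Z|\le b^2$. A union bound proves the claim for small $c$. ∎

### C.3 The counterexample

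*Proof of Theorem 2.* Fix an odd $k\ge720/\delta^2$ and a formula for $\Phi$ with $G$ gates and height $H$, where inputs have height zero. Give each core agent $\lceil8G/\delta\rceil$ followers. Then $n/N$ is constant, and gates form at most a fraction $\delta/8$ of the population.

For large even $N$, choose a $k$-regular graph whose normalized adjacency matrix has all nontrivial eigenvalues at most $3/\sqrt k$ in absolute value [8]. Put $\bar\gamma=\kappa/100$, where $\kappa\le1/20$ is chosen in Step 1.

*Step 1: defects and constants.* The *target* of a core agent is her partner's action. The target of a gate is $d$ applied to its arguments. In either case, the target pays at least $1/20$ more than any other action. A revision therefore misses the target with probability at most
$$\mathrm{err}(\beta)=\min\{1,2e^{-\beta/20}\}.$$

Each agent is an argument of at most $A=kG$ gates. Assign weight $(2A)^{H-h}$ to each gate of height $h$ that is off target, and weight $(2A)^H$ to each core pair whose members disagree. Let $D$ be the total weight divided by $N$.

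A revision that corrects a defect removes its weight and creates at most half that weight in higher gates. An agent who is on target and chooses it again changes nothing. Hence, for a constant $C_1\ge1$ depending only on $\delta$,
$$0\le D\le C_1,\qquad\dot D\le-D/2+C_1\,\mathrm{err}(\beta).\tag{9}$$

Put $L=160(C_1+2)$ and $c_1=1/(80C_1)$. Choose $1\le\beta_1\le\beta_2$, and then $\kappa$, so that
$$C_1\,\mathrm{err}(\beta_1)\le\frac1{320},\qquad\mathrm{err}(\beta_2)\le\frac{c_1\delta e^{-\beta_1}}{80L},\qquad\kappa=\frac\delta{5\beta_2}.\tag{10}$$
Call a time *hot* if $\beta\le\beta_1$.

*Step 2: flows in the core.* Let $y_a$ be the share of technology $a$ in the core, and write $y=y_S$. Let $\rho_a$ be its share among the output gates, and put $\xi_a=\kappa\rho_a-\gamma_a$. A core agent whose partner uses $b$ chooses $a$ with probability
$$P(a\mid b)\propto\exp\big(\beta(\tfrac12\mathbf 1\{a=b\}+\xi_a)\big).$$
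Thus $\dot y=\phi_{\rm in}-\phi_{\rm out}$, where
$$\phi_{\rm in}=\sum_{b\ne S}y_bP(S\mid b),\qquad\phi_{\rm out}=y\sum_{a\ne S}P(a\mid S).$$
Suppose $y$ lies in the band $[\frac13+\frac\delta4,\frac13+\delta]$. Then $(1-y)/(2y)\le1-\delta$. We claim that
$$\phi_{\rm in}\le(1-\delta/2)\,\phi_{\rm out}\qquad\text{if }\beta\le\beta_2\text{ or }D\le1/20.\tag{11}$$

If $\beta\le\beta_2$, each $P(a\mid b)$ with $a\ne b$ is within a factor $e^{\beta(\kappa+\bar\gamma)}\le e^{\delta/4}$ of $1/(2+e^{\beta/2})$. So $\phi_{\rm in}/\phi_{\rm out}\le(1-\delta)e^{\delta/2}\le1-\delta/2$. If $\beta=\infty$, both flows vanish.

It remains to treat $\beta_2<\beta<\infty$ with $D\le1/20$. By the eigenvalue bound, the frequency of $S$ among the inputs of a copy of the formula has mean square deviation from $y$ at most $9/(4k)$, averaged over the copies. The deviation is at least $\delta/4$ for at most a fraction $36/(k\delta^2)\le1/20$ of them. In all other copies the frequency lies in $(1/3,1/2)$, so $\Phi\ne S$. At most a fraction $D$ of the copies contain a gate that is off target. Hence $\rho_S\le1/10$.

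It follows that $\xi_a-\xi_S\ge-0.11\kappa$ for both $a\ne S$, and $\xi_a-\xi_S\ge0.33\kappa$ for at least one of them. Put $w=e^{0.11\beta\kappa}$. For $a\ne b$ we have $P(a\mid b)=P(b\mid b)\,e^{-\beta/2}e^{\beta(\xi_a-\xi_b)}$, so
$$\phi_{\rm in}\le(1-y)e^{-\beta/2}w,\qquad\phi_{\rm out}\ge y\,(1-\mathrm{err}(\beta_2))\,e^{-\beta/2}(w^3+w^{-1}).$$
Since $w^3+w^{-1}\ge2w$ and $\mathrm{err}(\beta_2)\le\delta/2$, this proves (11).

*Step 3: a corrected share.* Let $u$ be the fraction of core pairs with exactly one member using $S$, and put $Y=y+\delta u/16$. We have $\dot u=2(\phi_{\rm in}+\phi_{\rm out}-u)$. A revision that changes $Y$ creates or removes such a pair, so $r_Y\le u+\phi_{\rm in}+\phi_{\rm out}$. For $\zeta\le\delta/16$,
$$\dot Y+\zeta r_Y\le\Big(1+\frac{3\delta}{16}\Big)\phi_{\rm in}-\Big(1-\frac{3\delta}{16}\Big)\phi_{\rm out}.$$
When (11) applies, this is at most $-\delta\phi_{\rm out}/8$. At hot times, every $P(a\mid S)$ is at least $e^{-\beta_1}/3$, so $\phi_{\rm out}\ge e^{-\beta_1}/5$ in the band. When (11) does not apply, $\phi_{\rm in}\le\mathrm{err}(\beta_2)$. Throughout the band, therefore,
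$$\dot Y+\zeta r_Y\le-\frac{\delta e^{-\beta_1}}{40}\mathbf 1\{\text{hot}\}+2\,\mathrm{err}(\beta_2)\,\mathbf 1\{D>1/20\}.\tag{12}$$

Let $z$ be the share of $S$ among the followers. Choose $b\ge1$ so that Lemma 4 applies to $D$, $Y$ and $z-y$, and put $\zeta=\delta/(320b)$. From now on, assume that (8) holds for all three. This has probability at least $1-3e^{-cN}$, and we consider only times up to $e^{cN}$. All three quantities start at zero.

*Step 4: defects require recent heating.* We claim that if $D(t)>1/20$, then the hot times in $[t-L,t]$ have measure at least $c_1$. Whenever $D>1/40$, (9) and (10) give
$$\dot D+\zeta r_D\le-\frac1{160}+C_1\mathbf 1\{\text{hot}\}.$$
If $D\le1/40$ somewhere in the window, apply (8) from the last upward crossing of $1/40$. The hot time is then at least $(1/40-b/N-\zeta)/C_1\ge c_1$. This case includes $t\le L$. Otherwise, apply (8) to the whole window. The hot time is then at least $(L/160-C_1-\zeta)/C_1\ge c_1$.

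By Fubini's theorem, an interval containing hot time $\mathfrak h$ contains time at most $L+L\mathfrak h/c_1$ during which $D>1/20$.

*Step 5: the band cannot be crossed.* Suppose $Y$ first reaches $\frac13+\frac{3\delta}4$ at time $t$. Let $s$ be its last upward crossing of $\frac13+\frac\delta2$ before $t$. Then $Y(t)-Y(s)\ge\delta/4-b/N$, and $y$ lies in the band on $[s,t)$. Let $\mathfrak h$ be the hot time in this interval. By (8), (12), Step 4 and (10),
$$Y(t)-Y(s)\le\zeta-\frac{\delta e^{-\beta_1}}{40}\mathfrak h+2\,\mathrm{err}(\beta_2)\Big(L+\frac{L\mathfrak h}{c_1}\Big)\le\zeta+\frac\delta{40}.$$
This is a contradiction for large $N$. Hence $y\le Y<\frac13+\frac{3\delta}4$ throughout.

Finally, followers use the same choice rule as core agents, and every core agent has one partner and equally many followers. The drift of $z-y$ is therefore exactly $-(z-y)$. While $z-y>\delta/16$, the integrand in (8) is negative. Applying (8) from the last upward crossing of $\delta/16$ shows that $z-y\le\delta/8$ throughout.

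Adding the gates, the share of $S$ in the whole population is at most
$$\frac13+\frac{3\delta}4+\frac\delta8+\frac\delta8=\frac13+\delta.$$
Since $n/N$ is constant, the theorem follows after decreasing $c$. ∎
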